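# On the Statistical Efficiency of the Online Frank-Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Frank-Wolfe (O-FW) algorithm makes one linear optimization per sample and fixes its step sizes in advance. We determine how much accuracy it loses against exact empirical risk minimization (ERM). For a large class of constraint sets, it loses nothing to first order. With the step size $(1+\log t)/t$, its last iterate is within $o(t^{-1/2})$ of the exact constrained ERM, so it inherits the limit law and the asymptotic efficiency of ERM. The class includes all polytopes and the trace-norm ball. The solution may lie anywhere on the boundary, strict complementarity is not needed, and the loss may be non-convex provided it has a single stationary point. The geometric condition we use is *stability* of the set, and we show that it cannot be dropped. For the classical step size $K/(t+K-1)$, we prove that on *every* compact convex set the regret is asymptotically at most $K/(K-1)$ times the Cramér-Rao value. This factor is sharp for regret over time intervals.

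## 1 Introduction

Projection-free methods are used when a linear function is much cheaper to minimize over the constraint set $\mathcal C$ than a quadratic one. The simplest such method for streaming data is the O-FW algorithm of Hazan and Kale [HK12]. After each sample, it takes one Frank-Wolfe (FW) step on the average of the losses seen so far.

Lafond, Wai and Moulines [LWM15] asked whether this simple scheme can match more elaborate ones. For strongly convex stochastic losses, they proved a cumulative regret of $O(\log^3T)$ when the solution is interior, and the same bound for an away-step variant on polytopes. They left open the behavior of O-FW at a boundary solution, which is the typical case in sparse and low-rank estimation.

This paper compares O-FW with a far more expensive competitor, which recomputes the exact constrained ERM at every round. The usual analysis suggests that O-FW must lose. It bounds the optimization error by a multiple of $LD^2\gamma_t$, where $L$ is the smoothness constant, $D$ is the diameter and $\gamma_t\gtrsim1/t$ is the step size. This is never of smaller order than the statistical error, and it gets worse as the steps get longer.

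We show that this term is absent from the first-order asymptotics, and that slightly longer steps are better.

- **Efficiency (Theorem 1).** If $\mathcal C$ is stable and $t\gamma_t\to\infty$ slowly, then O-FW is asymptotically equivalent to ERM.
- **The cost of the classical step size (Theorem 2).** If $t\gamma_t\to K\in(1,\infty)$, then on every compact convex set the leading constant of the regret is at most $\frac K{K-1}\cdot\frac\tau2$. Here $\tau=\mathrm{tr}(H^{-1}\Sigma)$, with $H$ the Hessian and $\Sigma$ the gradient covariance at the solution.
- **Lower bounds (Theorem 3).** Every finite $K$ is inefficient on some disk. The factor $K/(K-1)$ is attained over intervals. Equivalence to ERM can fail without stability.

| | Setting | Cumulative regret | Equivalence to ERM |
|---|---|---|---|
| [HK12] | O-FW, any set, convex loss | $\tilde O(\sqrt T)$ | not addressed |
| [GH16] | local oracle, polytope, adversarial strongly convex loss | $O(\log T)$, geometric constant | not addressed |
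| [LWM15] | O-FW with interior solution, or away steps on a polytope | $O(\log^3T)$ | not addressed |
| This work | O-FW, $\gamma_t=2/(t+1)$, any set | at most $(\tau+o(1))\log T$ | fails in general |
| This work | O-FW, $\gamma_t=(1+\log t)/t$, stable semialgebraic set | that of ERM, plus $o(\log T)$ | holds |

Table 1: Comparison of guarantees. Our results are asymptotic in $T$ for a fixed problem.

**Related Works.** Polyak and Juditsky [PJ92] proved that averaged stochastic gradient descent is efficient when its steps decay more slowly than $1/t$. Theorem 1 is a projection-free counterpart of their result. Frostig et al. [FGKS15] match the risk of unconstrained ERM in one pass.

With constraints, the limit law of ERM is classical [Sha89]. Duchi and Ruan [DR21] and Davis, Drusvyatskiy and Jiang [DDJ24] prove local minimax bounds and give online methods that attain them. These methods use projections, and they assume strict complementarity and a smooth active manifold. We know of no earlier efficiency theorem for a FW method. Conditional gradient sliding [LZ16] attains the order $1/t$ on general sets, using inner loops and known problem constants.

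Deterministic FW with non-adaptive steps can beat $1/t$. This is known for polytopes under strict complementarity [Bac21, WKP23], under a local sharpness condition [Pok26a], and when the gradient exposes the solution [Pok26b]. A step size of order $\log t/t$ was proposed in that setting in [WPP25]. These results concern one fixed objective, whereas the empirical solution keeps moving and may keep changing face. Stable convex sets were studied by Papadopoulou [Pap77]. Their role in FW methods appears to be new.

**Notation.** Norms are Euclidean or operator norms. The set $\mathcal C\subset\mathbb R^n$ is compact and convex, with diameter $D>0$. The smallest face of $\mathcal C$ containing $\theta$ is $\mathcal F(\theta)$. The symbols $\lesssim$, $c$ and $C$ hide positive constants that may depend on the set, the distribution and the step size rule, but not on time.

## 2 Problem Setup and Algorithm

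We use the full information setting of [HK12, LWM15]. The losses $f_t(\theta)=f(\theta;\omega_t)$ are i.i.d., with finite mean $f(\theta)$ and running average $F_t=t^{-1}\sum_{s\le t}f_s$.

**Algorithm 1 (O-FW).** Fix $\theta_1\in\mathcal C$. For $t=1,2,\dots$:

1. Play $\theta_t$ and receive $f_t$.
2. Find $a_t\in\arg\min_{a\in\mathcal C}\langle\nabla F_t(\theta_t),a\rangle$.
3. Set $\theta_{t+1}=\theta_t+\gamma_t(a_t-\theta_t)$.

An ERM is any $\hat\theta_t\in\arg\min_{\mathcal C}F_t$. Ties are broken by arbitrary measurable rules based on the data seen so far. The expected cumulative regrets are
$$\mathcal R_T=\sum_{t\le T}\mathbb E\big[f(\theta_t)-\min_{\mathcal C}f\big],\qquad \hat{\mathcal R}_T=\sum_{t\le T}\mathbb E\big[f(\hat\theta_t)-\min_{\mathcal C}f\big].$$
Up to $O(1)$, the second is the regret of follow-the-leader.

**H1.** On an open convex neighborhood of $\mathcal C$, every $f(\cdot;\omega)$ has a Hessian that is bounded by $L$ and $L$-Lipschitz. Moreover, $\mathbb E\|\nabla f(\theta_1;\omega)\|^4<\infty$.

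**H2.** Exactly one point $\theta^\star\in\mathcal C$ is stationary, meaning that $\langle\nabla f(\theta^\star),\theta-\theta^\star\rangle\ge0$ for all $\theta\in\mathcal C$. The matrix $H=\nabla^2f(\theta^\star)$ is positive definite.

**H3.** The steps $\gamma_t\in(0,1]$ are non-increasing and tend to $0$. The sequence $K_t=t\gamma_t$ is non-decreasing, with limit $K\in(1,\infty]$.

Every strongly convex $f$ satisfies H2. Assumption H3 covers $K/(t+K-1)$, $(1+\log t)/t$, and $t^{-\alpha}$ for $0<\alpha<1$.

**Remark 1 (Cost per round).** For square losses, $\nabla F_t$ is maintained through running sums at a cost independent of $t$ [LWM15]. For general losses, its cost grows with $t$.

## 3 Main Results

This section states the results. All proofs are in the appendices.

### 3.1 Slowly Decaying Step Sizes

The set $\mathcal C$ is *stable* if the midpoint map $\mathcal C\times\mathcal C\to\mathcal C$ is open. By [Pap77], a compact convex subset of $\mathbb R^n$ is stable if and only if each skeleton $\{\theta:\dim\mathcal F(\theta)\le j\}$ is closed. Polytopes, strictly convex bodies and the trace-norm ball are therefore stable (see Section 5).

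To quantify stability, let $\psi(r)$ be the least number with the following property. For every finite convex combination $\sum_i\lambda_ia_i$ of points of $\mathcal C$, and every $z\in\mathcal C$ within distance $r$ of it, there are $u_i\in\mathcal C$ with
$$\sum_i\lambda_iu_i=z,\qquad\sum_i\lambda_i\|u_i-a_i\|\le\psi(r).$$

**Proposition 1.** *The function $\psi$ is non-decreasing and subadditive. If $\mathcal C$ is stable, then $\psi(r)\to0$ as $r\to0$. If $\mathcal C$ is also semialgebraic, then $\psi(r)\lesssim r^\nu$ for some $\nu>0$.*

**Theorem 1.** *Assume H1–H3 with $K=\infty$, and let $\mathcal C$ be stable. Then*
$$\mathbb E\big[F_t(\theta_t)-\min_{\mathcal C}F_t\big]+\mathbb E\|\theta_t-\hat\theta_t\|^2\lesssim\frac1t\Big(\frac1{K_t}+K_t^3\,\psi(t^{-1/2})^{1/14}\Big).\tag{1}$$

For each stable set, the bracket tends to zero if $K_t$ grows slowly enough. The admissible growth depends on the set alone. For stable semialgebraic sets, the single rule $\gamma_t=(1+\log t)/t$ always works. On such a set, $\gamma_t=t^{-\alpha}$ with $\alpha<1$ close enough to $1$ gives $O(t^{-(2-\alpha)})$ in (1). We have not optimized the exponents $3$ and $1/14$.

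**Corollary 1.** *If the bracket in (1) tends to zero, then*
$$\sqrt t\,(\theta_t-\hat\theta_t)\to0\ \text{ in }L^2,\qquad\mathcal R_T=\hat{\mathcal R}_T+o(\log T).$$

Thus $\sqrt t(\theta_t-\theta^\star)$ has the same limit law as $\sqrt t(\hat\theta_t-\theta^\star)$ whenever the latter has one, Gaussian or not. Convergence to zero in probability persists under contiguous alternatives. Hence O-FW is a regular and efficient estimator whenever ERM is, for example in the setting of [DR21].

### 3.2 Classical Step Sizes

We now remove all conditions on the set. Let $\Sigma=\mathrm{Cov}(\nabla f(\theta^\star;\omega))$, and let the columns of $B$ be a basis of the direction space of $\mathcal F(\theta^\star)$. Put
$$\tau=\mathrm{tr}(H^{-1}\Sigma),\qquad\tau_\perp=\tau-\mathrm{tr}\big(B(B^\top HB)^{-1}B^\top\Sigma\big)\in[0,\tau].$$
The number $\tau_\perp$ measures the noise transverse to the optimal face. At an interior solution, $\tau_\perp=0$ and ERM has regret $(\tau/2+o(1))\log T$. For a well-specified likelihood, $\tau=n$ and this is the optimal value of [Ris84].

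**Theorem 2.** *Assume H1–H3 with $K<\infty$, and let $f$ be convex. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $1\le S\le T$,*
$$\sum_{t=S}^T\mathbb E[f(\theta_t)-f(\theta^\star)]\le\Big(\frac\tau2+\frac{\tau_\perp}{2(K-1)}+\varepsilon\Big)\log\frac TS+C_\varepsilon.\tag{2}$$
*Moreover, the following anytime bound holds:*
$$\limsup_{t\to\infty}\ t\,\mathbb E[f(\theta_t)-f(\theta^\star)]\le\frac{2K-1}{K-1}\,\tau.$$

For $\gamma_t=2/(t+1)$, the leading constant in (2) is at most $\tau$, whatever the diameter, curvature or facial structure of $\mathcal C$.

### 3.3 Lower Bounds

The examples below use the losses $f_t(\theta)=\langle b+\xi_t,\theta\rangle+\frac12\|\theta\|^2$, with bounded centered noise $\xi_t$.

**Theorem 3.** *In (a) and (b), fix any rule satisfying H3 with $K<\infty$.*

*(a) For every $\varepsilon>0$ there is a problem on a disk with $\tau=1$ and $\hat{\mathcal R}_T\le\frac12\log T+O(1)$, but*
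$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\frac12\cdot\frac{2K-1}{2K-2}-\varepsilon.$$

*(b) There is a planar problem with $\tau=\tau_\perp=1$ for which (2) fails for every $\varepsilon<0$.*

*(c) There is a problem on a semialgebraic, non-stable set in $\mathbb R^3$ for which, with $\gamma_t=(1+\log t)/t$, the sequence $\sqrt t(\theta_t-\hat\theta_t)$ does not tend to zero in probability.*

Thus the worst-case factor relative to $\tau/2$ is exactly $K/(K-1)$ over intervals. For the total regret, we only locate it between $(2K-1)/(2K-2)$ and $K/(K-1)$.

## 4 Sketch of the Proof of Theorem 1

Take $\theta^\star=0$ and $H=I$. Then $\nabla F_t(\theta_t)\approx b+y_t$, where $b=\nabla f(0)$ and $y_t$ is $\theta_t$ plus the averaged noise. Let $P$ project onto the directions of the optimal face, and let $Q=I-P$.

Along the face, the atoms $a_t$ keep jumping by a constant amount. This produces the term $LD^2\gamma_t$ in the usual analysis. However, the jumps also act as a restoring force, which holds $Py_t$ at size $\gamma_t\ll t^{-1/2}$. We therefore drop $\frac12\|Py_t\|^2$ from the objective and follow
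$$\langle b,\theta_t\rangle+\tfrac12\|Qy_t\|^2 .$$

For this function, O-FW is an inexact FW method whose errors carry a factor $d_t=\mathrm{dist}(a_t,\mathcal F(0))$. On average $d_t\to0$, because a distribution on $\mathcal C$ with mean near $0$ concentrates near $\mathcal F(0)$. The main error is the product $\|Py_t\|d_t$. To control it, we prove that $\|Py_t\|/\gamma_t$ is uniformly integrable over time windows (Lemma 2). Comparing with the point $0$ then gives Theorem 2.

For Theorem 1 we must compare with the ERM, which lies off the face. We treat $m$ consecutive rounds as a single FW step toward the mean of their atoms. Stability lets us move these atoms slightly, within $\mathcal C$, so that their mean becomes the ERM of the quadratic model. Each original atom was optimal in its own round, so their mean is nearly as good a direction as that ERM.

## 5 Examples

In each example, Corollary 1 applies with $\gamma_t=(1+\log t)/t$.

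### 5.1 Online matrix completion

Take the square loss, noise with four moments, and a sampling law that gives positive probability to every entry. The trace-norm ball is semialgebraic. The face of a boundary matrix of rank $r$ has dimension $r(r+1)/2-1$. Rank is lower semicontinuous, so the skeletons are closed and the ball is stable. Hence one leading singular pair per sample reproduces the trace-norm constrained least squares estimator to first order. No assumption on the rank or the spectral gap is needed.

### 5.2 Online LASSO

Take an $\ell_1$ ball, a bounded design with nonsingular second moment, and noise with four moments. Let $\mathcal T$ be the intersection of the tangent cone at $\theta^\star$ with $\nabla f(\theta^\star)^\perp$. The limit law of ERM [Sha89] gives
$$\sqrt t(\theta_t-\theta^\star)\ \Rightarrow\ \arg\min_{z\in\mathcal T}\Big\{\tfrac12z^\top Hz+\langle Z,z\rangle\Big\},\qquad Z\sim\mathcal N(0,\Sigma).$$
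Away steps are not needed to attain this limit.

### 5.3 Non-convex classification

Let $f_t(\theta)=(Y_t-\sigma(\langle x_t,\theta\rangle))^2$, where $\sigma$ is the logistic function and $Y_t\in\{0,1\}$. Assume that $x_t$ is bounded with nonsingular second moment, and that $\mathbb E[Y_t\mid x_t]=\sigma(\langle x_t,\theta^\star\rangle)$ with $\theta^\star$ in either ball above. Since $\sigma$ is increasing, $\langle\nabla f(\theta),\theta-\theta^\star\rangle>0$ for $\theta\ne\theta^\star$. Also $H=2\mathbb E[\sigma'(\langle x_t,\theta^\star\rangle)^2x_tx_t^\top]\succ0$, so H2 holds.

## Appendix A: Preliminary Estimates

Assume H1–H3, and that $K=\infty$ or $f$ is convex. O-FW commutes with invertible affine changes of variables, so we take $\theta^\star=0$ and $H=I$. By subadditivity, this changes $\psi$ by at most a constant factor. Subtracting constants, we take $f_t(0)=0$. Times are large enough that $1/t\le\gamma_t\le1/2$.

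Write $\mathcal F=\mathcal F(0)$. Let $P$ be the orthogonal projection onto its span $V$, and let $Q=I-P$. Since $0$ is in the relative interior of $\mathcal F$, this face contains a ball of $V$ centered at $0$, of some radius $\delta>0$. The vector $b=\nabla f(0)$ satisfies $\langle b,\cdot\rangle\ge0$ on $\mathcal C$, so $Pb=0$. Define
$$\xi_t=\nabla f_t(0)-b,\qquad\bar\xi_t=\frac1t\sum_{s\le t}\xi_s,\qquad y_t=\theta_t+\bar\xi_t,$$
$$\zeta_t=\nabla F_t(\theta_t)-b-y_t,\qquad r_t=\langle b,\theta_t\rangle,\qquad\epsilon_t=\sup_{\mathcal C}\|\nabla F_t-\nabla f\|.$$
Then $\tau=\mathbb E\|\xi_1\|^2$ and $\tau_\perp=\mathbb E\|Q\xi_1\|^2$. The increment
$$y_{t+1}-y_t=\gamma_t(a_t-\theta_t)+\frac{\xi_{t+1}-\bar\xi_t}{t+1}\tag{3}$$
has $L^4$ norm $\lesssim\gamma_t$. We also have
$$\mathbb E\|\bar\xi_t\|^4+\mathbb E\|\nabla^2F_t(0)-I\|^4+\mathbb E\epsilon_t^4\lesssim t^{-2}.\tag{4}$$
The first two terms are moments of i.i.d. averages. For the third, each coordinate of $\nabla F_t-\nabla f-\bar\xi_t$ is an average of i.i.d. centered $2L$-Lipschitz functions vanishing at $0$. Hoeffding's inequality and Dudley's tail bound [Ver18, Section 8.1] show that its supremum is sub-Gaussian at scale $t^{-1/2}$.

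**Lemma 1.** $\ \mathbb E\big[f(\theta_t)^2+r_t^2+\|\theta_t\|^4+\|y_t\|^4+\|\zeta_t\|^2\big]\lesssim\gamma_t^2$.

*Proof.* By H2, the point $0$ is the unique minimizer and $f$ is strongly convex near it. Compactness gives $f(\theta)\ge c\|\theta\|^2$ on $\mathcal C$. There is also $\lambda_0>0$, equal to $1$ if $f$ is convex, such that
$$\langle\nabla F_t(\theta_t),\theta_t-a_t\rangle\ge\lambda_0f(\theta_t)-C\epsilon_t\|\theta_t\|.\tag{5}$$
Near $0$, or everywhere if $f$ is convex, this follows by comparing $a_t$ with $0$. Away from $0$, the function $\max_{a\in\mathcal C}\langle\nabla f(\theta),\theta-a\rangle$ has a positive lower bound by H2, and the left side of (5) differs from it by at most $D\epsilon_t$.

Let $U_t=F_t(\theta_t)$. Since $|U_t-f(\theta_t)|\le\epsilon_t\|\theta_t\|$, we have $f(\theta_t)\le2U_t+C\epsilon_t^2$. Also
$$U_{t+1}=F_t(\theta_{t+1})+\frac{(f-F_t)(\theta_{t+1})+\mu_{t+1}}{t+1},\qquad\mu_{t+1}=(f_{t+1}-f)(\theta_{t+1}).$$
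The $\mu_t$ are martingale differences with $\mathbb E\mu_t^2\lesssim\mathbb E\|\theta_t\|^2$. Fix $\lambda\in(1/K,\lambda_0)$. Apply smoothness and (5), and absorb the terms $\epsilon_t\|\theta_t\|$ into $(\lambda_0-\lambda)f(\theta_t)+C\epsilon_t^2$. This gives
$$U_{t+1}\le(1-\lambda\gamma_t)U_t+C\gamma_t(\gamma_t+\epsilon_t^2)+\frac{\mu_{t+1}}{t+1}.$$

We use a standard recursion bound. If $x_t\ge0$, $\beta\in\{1,2\}$ and $x_{t+1}\le(1-\lambda\gamma_t)^\beta x_t+C\gamma_t^{1+\beta}$, then $x_t\lesssim\gamma_t^\beta$. Indeed, $\gamma_t/\gamma_{t+1}\le1+1/t$ and $\lambda K>1$. Hence $\tilde x_t=x_t/\gamma_t^\beta$ eventually satisfies $\tilde x_{t+1}\le(1-c\gamma_t)\tilde x_t+C\gamma_t$, and is bounded.

Start from $N_{t_0}=0$ for a large $t_0$, and set $N_{t+1}=(1-\lambda\gamma_t)N_t+\mu_{t+1}/(t+1)$. The case $\beta=1$ gives $\|(U_t-N_t)_+\|_{L^2}\lesssim\gamma_t$. Since $\mathbb EN_t=0$, it follows that $\mathbb E\|\theta_t\|^2\lesssim\gamma_t$. The case $\beta=2$ now gives $\mathbb EN_t^2\lesssim\gamma_t^2$, so $\mathbb Ef(\theta_t)^2\lesssim\gamma_t^2$. The remaining bounds follow from (4) and
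$$0\le r_t\le f(\theta_t)+C\|\theta_t\|^2,\qquad\|\zeta_t\|\le\|\nabla^2F_t(0)-I\|\,\|\theta_t\|+C\|\theta_t\|^2.\qquad\square$$

For a large integer $T$, write
$$\gamma=\gamma_T,\qquad\mathbb A[X_t]=\frac1T\sum_{t=T}^{2T-1}\mathbb EX_t .$$
By H3, $\gamma_t\asymp\gamma$ on $[T/2,4T]$. The bounds below therefore also hold for averages over that larger window. Define
$$\varphi(y)=\max_{a\in\mathcal C}\langle-b-y,a\rangle,\qquad w_t=\varphi(y_t)+\|Py_t\|+\|\zeta_t\|.$$
The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi(y)\ge\delta\|Py\|$. The last bound is the interior-point inequality of [GM86], applied within the face.

**Lemma 2.** *Uniformly in $M\ge1$,*
$$\mathbb A[w_t]\lesssim\gamma,\qquad\mathbb A[(w_t-M\gamma)_+]\lesssim\gamma M^{-1/2}.\tag{6}$$
*Moreover, $\mathbb E\|Py_T\|^2\lesssim K_T^{4/3}T^{-16/15}$.*

*Proof.* By (3), $y_t$ follows a perturbed subgradient method for $\varphi$. We compare it with a point that depends on the trajectory, as in the last-iterate analysis of [SZ13].

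Fix $\ell\ge0$. Let $\pi(y)$ be the projection onto the convex set $\{\varphi\le\ell\}$, which contains $0$. Put
$$h(y)=\tfrac12\|y-\pi(y)\|^2,\qquad\chi_t=\mathbf 1\{\varphi(y_t)>\ell\}.$$
The gradient $\nabla h(y)=y-\pi(y)$ is $1$-Lipschitz, and $\|\nabla h(y_t)\|\le\chi_t\|y_t\|$. Hence
$$h(y_{t+1})\le h(y_t)+\langle\nabla h(y_t),y_{t+1}-y_t\rangle+\tfrac12(\chi_t+\chi_{t+1})\|y_{t+1}-y_t\|^2,$$
where both sides vanish if $\chi_t=\chi_{t+1}=0$.

Optimality of $a_t$ gives $\langle b+y_t,a_t\rangle\le-\varphi(y_t)+D\|\zeta_t\|$. Also $-\langle b+\pi(y_t),a_t\rangle\le\ell$. Adding these when $\chi_t=1$, we obtain
$$\langle\nabla h(y_t),a_t\rangle\le-(\varphi(y_t)-\ell)_++D\chi_t\|\zeta_t\|.$$
Let $p_t=(\mathbb E\chi_t)^{1/2}$. By (3), Lemma 1 and Cauchy-Schwarz,
$$\mathbb Eh(y_{t+1})\le\mathbb Eh(y_t)-\gamma_t\mathbb E(\varphi(y_t)-\ell)_++C\gamma_t^2(p_t+p_{t+1}),\qquad\mathbb Eh(y_t)\lesssim\gamma_tp_t .$$
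Sum from $s$ to $2T-1$, and average over $s\in[T/2,T]$. As $\gamma T\ge1$,
$$\mathbb A[(\varphi(y_t)-\ell)_+]\lesssim\frac\gamma T\sum_{T/2\le t\le2T}p_t .$$
Taking $\ell=0$ gives $\mathbb A[\varphi(y_t)]\lesssim\gamma$. For $\ell=M\gamma$, Markov's and Jensen's inequalities then bound the right side by $C\gamma M^{-1/2}$. This proves (6), because $\|Py_t\|\le\varphi(y_t)/\delta$ and $\mathbb E\|\zeta_t\|^2\lesssim\gamma^2$.

Finally, compare $y_T$ with $y_T,\dots,y_{T+M-1}$, where $M=\lceil T^{2/5}\rceil$. By (3) and (6),
$$\mathbb E\|Py_T\|\lesssim M\gamma+\gamma TM^{-3/2}\lesssim\gamma T^{2/5}.$$
Lemma 1 and the inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ give the last claim. $\square$

**Lemma 3.** *Let $d_t=\mathrm{dist}(a_t,\mathcal F)$. Then $\mathbb A[d_t]\to0$ as $T\to\infty$. Moreover,*
$$\mathbb A[d_t]\lesssim\psi(\sqrt\gamma),\qquad\mathbb A[\langle b,a_t\rangle]\lesssim\gamma .$$

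*Proof.* The update rule gives
$$\sum_{t=T}^{2T-1}\gamma_ta_t=\theta_{2T}-\theta_T+\sum_{t=T}^{2T-1}\gamma_t\theta_t,\qquad\sum_{t=T}^{2T-1}\gamma_t\ge\tfrac12 .$$
Let $a$ be $a_t$ at an independent random time in $[T,2T)$, drawn with probability proportional to $\gamma_t$. Lemma 1 yields $\|\mathbb Ea\|\lesssim\sqrt\gamma$ and $\mathbb E\langle b,a\rangle\lesssim\gamma$. The weights are comparable to $1/T$, so the last claim follows, and $\mathbb A[d_t]\lesssim\mathbb E\,\mathrm{dist}(a,\mathcal F)$.

By Carathéodory's theorem, the pair $(\mathbb Ea,\mathbb E\,\mathrm{dist}(a,\mathcal F))$ is also realized by a law on $n+2$ points of $\mathcal C$. A finitely supported law with mean $0$ is supported on the face $\mathcal F$. Compactness of the points and weights therefore gives $\mathbb E\,\mathrm{dist}(a,\mathcal F)\to0$. Using the definition of $\psi$ with $z=0$ gives $\mathbb E\,\mathrm{dist}(a,\mathcal F)\le\psi(C\sqrt\gamma)\lesssim\psi(\sqrt\gamma)$. $\square$

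## Appendix B: Proof of Proposition 1

The choice $u_i=z$ shows that $\psi\le D$. Monotonicity is immediate. Subadditivity follows by moving the mean to $z$ in two steps along a segment. We record that
$$\psi(x)\le(1+x/r)\psi(r),\qquad\psi(r)\ge r\quad\text{for }0<r\le D.\tag{7}$$

It suffices to consider combinations of $n+1$ points in the definition of $\psi$. Indeed, the weight vectors on given points $a_i$ with a given mean form a polytope, whose vertices have at most $n+1$ nonzero entries. Write $\lambda=\sum_jp_j\lambda^j$ as a mixture of vertices. If $(u_i^j)_i$ solves the problem for $\lambda^j$, then $u_i=\sum_jp_j\lambda_i^ju_i^j/\lambda_i$ solves it for $\lambda$, at no more than the average cost.

Let $\mathcal C$ be stable, let $\varepsilon>0$, and let $m$ be a power of two. The averaging map $\mathcal C^m\to\mathcal C$ is a composition of open maps, so it is open. By compactness it is uniformly open. That is, there is $r>0$ such that the mean of any $m$ points can be moved to any $z\in\mathcal C$ within distance $r$, while each point moves by at most $\varepsilon$.

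Represent a combination of $n+1$ points as a step function on $[0,1]$, with value $a_i$ on an interval of length $\lambda_i$. Average this function over $m$ equal cells, which changes it on at most $n$ cells. Move the cell values so that their mean is $z$, and let $u_i$ be the average of the result over the $i$-th interval. This shows that $\psi(r)\le\varepsilon+nD/m$. Hence $\psi(r)\to0$.

If $\mathcal C$ is semialgebraic, then so is $\psi$, by the reduction to $n+1$ points and the Tarski-Seidenberg theorem. A semialgebraic function that tends to zero at $0$ is $O(r^\nu)$ for some $\nu>0$. $\square$

## Appendix C: Proof of Theorem 1 and Corollary 1

Define the quadratic model and its minimum by
$$J(\theta,\xi)=\langle b,\theta\rangle+\tfrac12\|\theta+\xi\|^2,\qquad J^\star(\xi)=\min_{\theta\in\mathcal C}J(\theta,\xi).$$
The minimizer $z(\xi)$ is the projection of $-b-\xi$ onto $\mathcal C$, so $\|z(\xi)\|\le\|\xi\|$. The function $J^\star$ is convex, has gradient $z(\xi)+\xi$, and satisfies $0\le J^\star(\xi)\le\frac12\|\xi\|^2$. Our potential is
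$$W(\theta,\xi)=\langle b,\theta\rangle+\tfrac12\|Q(\theta+\xi)\|^2-J^\star(\xi).$$
Write $z_t=z(\bar\xi_t)$ and $W_t=W(\theta_t,\bar\xi_t)$.

Let $\kappa=\sqrt{K_T}\,\psi(T^{-1/2})$. We will prove that
$$T\,\mathbb EW_t\lesssim K_T^{-1}+K_T^2\kappa^{1/14},\qquad t\in\{2T,2T+1\}.\tag{8}$$
Since $\mathbb EW_t\lesssim\gamma$, we may assume that $\kappa$ is smaller than any fixed constant. By (7) and Lemma 3,
$$\sqrt\gamma+\mathbb A[d_t]+\mathbb A[\psi(\|z_t\|)]\lesssim\kappa.\tag{9}$$
Set $m=\lceil\kappa^{-3/7}\rceil$. Then $m\gamma\le1/2$, and so $m\le T/2$.

**Step 1: a block is one FW step.** Fix $s\in[T,2T)$. In Steps 1–3, sums and maxima over $t$ run over $s\le t<s+m$. We have
$$\theta_{s+m}=\theta_s+\Gamma_s(\bar a_s-\theta_s),\qquad\bar a_s=\sum_t\lambda_ta_t,\qquad\Gamma_s=1-\prod_t(1-\gamma_t)\asymp m\gamma,$$
where the $\lambda_t\asymp1/m$ are deterministic convex weights. The noise increment $\Delta_s=\bar\xi_{s+m}-\bar\xi_s$ satisfies
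$$\mathbb E[\Delta_s\mid\omega_1,\dots,\omega_s]=-\frac m{s+m}\bar\xi_s,\qquad\mathbb E\|\Delta_s\|^2\lesssim\frac m{T^2}.\tag{10}$$
Since $\Gamma_sP(\bar a_s-\theta_s)=P(y_{s+m}-y_s-\Delta_s)$, Lemmas 1 and 2 give
$$\mathbb A[\|P\bar a_s\|]\lesssim\sqrt\gamma+\frac{\gamma+\sqrt m/T}{m\gamma}\lesssim m^{-1/2}.\tag{11}$$

**Step 2: comparison atoms.** Let $v_t$ be the point of $\mathcal F$ nearest to $a_t$, and let $\bar v=\sum_t\lambda_tv_t$. Put
$$v_t'=\frac{\delta(v_t-\bar v)}{\delta+\|\bar v\|}.$$
If $\bar v\ne0$, this is a convex combination of $v_t$ and $-\delta\bar v/\|\bar v\|$. In all cases $v_t'\in\mathcal F$, $\sum_t\lambda_tv_t'=0$, and
$$\|v_t'-v_t\|\lesssim\|\bar v\|\le\|P\bar a_s\|+\sum_t\lambda_td_t.$$
By the definition of $\psi$, there are $u_t\in\mathcal C$ with $\sum_t\lambda_tu_t=z_s$ and $\sum_t\lambda_t\|u_t-v_t'\|\le\psi(\|z_s\|)$.

Let $X_s=\sum_t\lambda_td_t+\psi(\|z_s\|)$. This variable is bounded, and $\mathbb A[X_s]\lesssim\kappa$ by (9). Since $Qv_t=Qv_t'=0$,
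$$\sum_t\lambda_t\|Q(a_t-u_t)\|\le X_s,\qquad\sum_t\lambda_t\|a_t-u_t\|\lesssim X_s+\|P\bar a_s\|.$$
Now use the identity
$$b+Qy_s=\nabla F_t(\theta_t)-Py_t-\zeta_t-Q(y_t-y_s)$$
and the optimality condition $\langle\nabla F_t(\theta_t),a_t-u_t\rangle\le0$. For every $M\ge1$,
$$\begin{aligned}\langle b+Qy_s,\bar a_s-z_s\rangle&\le\sum_t\lambda_tw_t\|a_t-u_t\|+X_s\max_t\|y_t-y_s\|\\&\lesssim M\gamma\,(X_s+\|P\bar a_s\|)+\sum_t\lambda_t(w_t-M\gamma)_++X_s\max_t\|y_t-y_s\|.\end{aligned}$$
By (3), the maximum has $L^2$ norm $\lesssim m\gamma$. Also $\|Q\bar a_s\|\le X_s$. Define
$$e_s=\mathbb E\langle b+Qy_s,\bar a_s-z_s\rangle_++\Gamma_s\,\mathbb E\|Q(\bar a_s-\theta_s)\|^2 .$$
Take $M=\kappa^{-1/7}$. By (6), (9), (11) and Cauchy-Schwarz,
$$\mathbb A[e_s]\lesssim\gamma\big(Mm^{-1/2}+M^{-1/2}+m\sqrt\kappa\big)\lesssim\gamma\kappa^{1/14}.\tag{12}$$

**Step 3: contraction.** The function $W(\cdot,\bar\xi_s)$ is a convex quadratic with gradient $b+Qy_s$ at $\theta_s$, and $W(z_s,\bar\xi_s)\le0$. Hence
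$$W(\theta_{s+m},\bar\xi_s)\le(1-\Gamma_s)W_s+\Gamma_s\langle b+Qy_s,\bar a_s-z_s\rangle+\tfrac12\Gamma_s^2\|Q(\bar a_s-\theta_s)\|^2 .$$
Convexity of $J^\star$ and Young's inequality give
$$W_{s+m}\le W(\theta_{s+m},\bar\xi_s)+\langle Qy_s-z_s-\bar\xi_s,\Delta_s\rangle+\tfrac12\Gamma_s^2\|Q(\bar a_s-\theta_s)\|^2+\|\Delta_s\|^2 .$$
We have $\frac12\|Qy_s\|^2\le W_s+\frac12\|\bar\xi_s\|^2$. By (10), the inner product in the last display therefore has expectation at most $\frac m{s+m}\mathbb E[W_s+3\|\bar\xi_s\|^2]$.

Put $\Gamma_s'=\Gamma_s-m/(s+m)$. Since $K_T\to\infty$, we have $\Gamma_s'\asymp m\gamma$ for large $T$. Combining the bounds,
$$\mathbb EW_{s+m}\le(1-\Gamma_s')\,\mathbb EW_s+C\,\Gamma_s'\Big(\frac1{TK_T}+e_s\Big).$$
Some residue class modulo $m$ in $[T,2T)$ has $\sum_se_s\le(T/m)\mathbb A[e_s]$. Iterate along this class until reaching a time $s_1\in[2T,2T+m)$. By (12),
$$\mathbb EW_{s_1}\lesssim\gamma e^{-cK_T}+\frac1{TK_T}+K_T\gamma\kappa^{1/14}.$$

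To pass from $s_1$ to nearby times, compare $a_t$ with $0$ to get $0\le\langle b,a_t\rangle\le D(\|y_t\|+\|\zeta_t\|)$. With (3) and Lemma 1, this gives $\mathbb E|W_{t+1}-W_t|\lesssim\gamma^{3/2}$. Moving by at most $m$ rounds thus costs $Cm\gamma^{3/2}\lesssim\gamma\kappa^{4/7}$. This proves (8).

**Step 4: return to the empirical loss.** From $F_t(\hat\theta_t)\le F_t(0)=0$ and quadratic growth, we get $\|\hat\theta_t\|\lesssim\epsilon_t$. Taylor's formula gives
$$F_t(\theta)=J(\theta,\bar\xi_t)-\tfrac12\|\bar\xi_t\|^2+O\big(\|\nabla^2F_t(0)-I\|\,\|\theta\|^2+\|\theta\|^3\big).$$
At each of $\theta_t$, $\hat\theta_t$ and $z_t$, the remainder has $L^1$ norm $\lesssim\gamma_t^{3/2}$. In particular, $\mathbb E[J(\hat\theta_t,\bar\xi_t)-J^\star(\bar\xi_t)]\lesssim\gamma_t^{3/2}$. Furthermore,
$$J(\theta_t,\bar\xi_t)-J^\star(\bar\xi_t)=W_t+\tfrac12\|Py_t\|^2,\qquad\tfrac12\|\theta-z_t\|^2\le J(\theta,\bar\xi_t)-J^\star(\bar\xi_t)\quad(\theta\in\mathcal C).$$
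The left side of (1) is therefore at most a constant times $\mathbb E[W_t+\frac12\|Py_t\|^2]+\gamma_t^{3/2}$. Now (1) follows from (8), Lemma 2 and $t^{-1/2}\lesssim\psi(t^{-1/2})$.

The first claim of Corollary 1 is immediate. For the second, note that
$$|f(\theta_t)-f(\hat\theta_t)|\le F_t(\theta_t)-F_t(\hat\theta_t)+\epsilon_t\|\theta_t-\hat\theta_t\|,$$
and that the right side has expectation $o(1/t)$. $\square$

## Appendix D: Proof of Theorem 2

Here $\gamma_t\asymp1/t$. Call a sequence $\eta_t$ *negligible* if $\sum_{t=T}^{2T-1}|\eta_t|\to0$. Below, $\eta_t$ denotes a negligible sequence that may change from line to line. Set
$$R_t=\mathbb E\big[r_t+\tfrac12\|Q\theta_t\|^2\big],\qquad A_t=R_t+\mathbb E\langle Q\theta_t,\bar\xi_t\rangle,\qquad Y_t=\mathbb E\|Qy_t\|^2 .$$
All three are $O(1/t)$ by Lemma 1. Since $P\theta_t=Py_t-P\bar\xi_t$, Taylor's formula and Lemma 2 give
$$\mathbb Ef(\theta_t)=R_t+\frac{\tau-\tau_\perp}{2t}+o(1/t).\tag{13}$$

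The noise $\xi_{t+1}$ is independent of $\theta_{t+1}$. Expanding the update therefore gives
$$A_{t+1}=A_t+\gamma_t\mathbb E\langle b+Qy_t,a_t-\theta_t\rangle+\frac{\gamma_t^2}2\mathbb E\|Q(a_t-\theta_t)\|^2-\frac{\mathbb E\langle Q\theta_{t+1},\bar\xi_t\rangle}{t+1}.$$
Multiply by $t+1$. The quadratic term becomes negligible by Lemma 3, because $\|Qa_t\|\le d_t$. Replacing $\theta_{t+1}$ by $\theta_t$ in the last term costs $O(t^{-3/2})$. Since $\mathbb E\|Q\bar\xi_t\|^2=\tau_\perp/t$, polarization gives
$$\mathbb E\langle b+Qy_t,\theta_t\rangle=R_t+\frac{Y_t}2-\frac{\tau_\perp}{2t}.$$
We arrive at the identity
$$(t+1)A_{t+1}-tA_t=-(K-1)R_t+\frac{K\tau_\perp}{2t}-\frac K2Y_t+(t+1)\gamma_t\mathbb E\langle b+Qy_t,a_t\rangle+\eta_t .\tag{14}$$

Let $v_t\in\mathcal F$ be nearest to $a_t$. The vector $b+Qy_t$ is orthogonal to $\mathcal F$, so
$$\langle b+Qy_t,a_t\rangle=\langle\nabla F_t(\theta_t)-Py_t-\zeta_t,\ a_t-v_t\rangle\le w_td_t .$$
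By (6), $\mathbb A[w_td_t]\lesssim\gamma(M\mathbb A[d_t]+M^{-1/2})$. Letting $T\to\infty$ and then $M\to\infty$ shows that $\mathbb E[w_td_t]$ is negligible. Hence
$$(t+1)A_{t+1}-tA_t\le-(K-1)R_t+\frac{K\tau_\perp}{2t}-\frac K2Y_t+\eta_t .\tag{15}$$
Sum from $S$ to $T$. The sequence $tA_t$ is bounded, and $\sum_{t=S}^T|\eta_t|\le\varepsilon\log(T/S)+C_\varepsilon$ for every $\varepsilon>0$. Together with (13), this proves (2).

For the anytime bound, let $x_t=tA_t+\tau_\perp/2=t(\mathbb Er_t+Y_t/2)$. Since $R_t\ge\mathbb Er_t$, inequality (15) gives
$$x_{t+1}\le\Big(1-\frac{K-1}t\Big)x_t+\frac{K\tau_\perp}{2t}+\eta_t .$$
The errors contribute $O\big(\sum_{s\le t}(s/t)^{K-1}|\eta_s|\big)=o(1)$. Thus $\limsup x_t\le K\tau_\perp/(2(K-1))$. Finally, $tR_t\le2x_t+\tau_\perp$, and (13) completes the proof. $\square$

## Appendix E: Proof of Theorem 3

In (a) and (b), take $b=(0,1)$ and let $\xi_t$ be uniform on $\{(\pm1,0)\}$. Both sets lie in the upper half-plane and meet the horizontal axis only at $0$. Thus $\theta^\star=0$, $P=0$, $\zeta_t=0$, $\tau=\tau_\perp=1$ and $R_t=\mathbb Ef(\theta_t)$. Identity (14) becomes
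$$(t+1)A_{t+1}-tA_t=-(K-1)R_t+\frac K{2t}-\frac K2Y_t-K\,\mathbb E\varphi(y_t)+\eta_t .\tag{16}$$
The second coordinate of $y_t$ is $r_t$. Hence $Y_t=\mathbb E\,y_{t,1}^2+O(t^{-2})$, where $y_{t,1}$ is the first coordinate.

**(a)** Let $\mathcal C$ be the disk of radius $\varrho\ge1$ centered at $(0,\varrho)$. Optimality of $\hat\theta_t$ gives $\langle b+\bar\xi_t+\hat\theta_t,\hat\theta_t\rangle\le0$. Hence $f(\hat\theta_t)\le\frac12\|\bar\xi_t\|^2$, which proves the bound on $\hat{\mathcal R}_T$.

For O-FW, $a_t=\varrho\big(b-(b+y_t)/\|b+y_t\|\big)$. Direct calculation gives
$$\varphi(y_t)=\langle b,a_t\rangle+O(\|y_t\|^3)=\tfrac\varrho2y_{t,1}^2+O(\|y_t\|^3).$$
Write $[X]=(\log T)^{-1}\sum_{t\le T}\mathbb EX_t$. Summing
$$(t+1)r_{t+1}-tr_t=r_t+(t+1)\gamma_t(\langle b,a_t\rangle-r_t)$$
gives $K[\varphi]=(K-1)[r]+o(1)$. Summing (16) gives $[\varphi]\le\frac12+o(1)$, and so $[Y]\le1/\varrho+o(1)$. Using (16) once more,
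$$(K-1)([R]+[r])\ge\tfrac K2(1-1/\varrho)-o(1).$$
Since $\theta_t=y_t-\bar\xi_t$, the triangle inequality gives
$$[R]-[r]=\tfrac12[\|\theta\|^2]\ge\tfrac12(1-\varrho^{-1/2})^2-o(1).$$
Combine the last two bounds and take $\varrho$ large.

**(b)** For $k\ge1$, let $T_k=2^{8^k}$, $\alpha_k=T_k^{-1/4}$ and $\beta_k=T_k^{-5/8}$. Take the compact convex set
$$\mathcal C=\mathrm{conv}\big(\{0\}\cup\{(\pm\alpha_k,\alpha_k\beta_k):k\ge1\}\big).$$
Fix an integer $\Lambda\ge2$, and consider $T\in[T_k,\Lambda T_k]$ as $k\to\infty$.

The vectors $y_t$ are bounded, and the generating points of index greater than $k$ have norm $O(T^{-2})$. Therefore, if $\varphi(y_t)>CT^{-2}$, then $a_t$ is a mixture of points of index at most $k$. This forces $\langle b,a_t\rangle\ge T_k^{-7/8}$. By Lemma 3, the event has average probability $O(T^{-1/8})$. Hence (6) gives
$$\mathbb A[\varphi(y_t)]\lesssim T^{-2}+M\gamma T^{-1/8}+\gamma M^{-1/2},$$
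which is $o(1/T)$ for $M=T^{1/12}$.

The two points of index $k$ show that $|y_{t,1}|\le2\beta_k+\varphi(y_t)/\alpha_k$. Thus $\mathbb A[|y_{t,1}|]\lesssim T^{-5/8}$. Interpolating with the fourth moment gives $\mathbb A[Y_t]=o(1/T)$. Summing (16) now yields
$$\sum_{t=T_k}^{\Lambda T_k}R_t\ge\frac K{2(K-1)}\log\Lambda-C-o(1),$$
where $C$ does not depend on $\Lambda$. Let $k\to\infty$ and then $\Lambda\to\infty$.

**(c)** Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Let $\mathcal C$ be the convex hull of $\pm\mathbf e_1$ and the unit disk in $\mathrm{span}(\mathbf e_2,\mathbf e_3)$ centered at $\mathbf e_3$. The point $0$ is a limit of extreme points but is not extreme, so $\mathcal C$ is not stable. Take $b=\mathbf e_3$, $\theta_1=\mathbf e_1$, and $\xi_t$ uniform on $\{0,\pm\mathbf e_2\}$.

Suppose that $\theta_t=x_t\mathbf e_1$. The linear objective is at least $-\|\bar\xi_t\|^2/2$ on the disk. If $\|\bar\xi_t\|^2<2|x_t|$, its unique minimizer is therefore $a_t=-\mathrm{sign}(x_t)\mathbf e_1$.

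Consider the deterministic sequence $x_t$ obtained when this happens at every round. Put $\rho_t=|x_t|/\gamma_{t-1}$, so that $\rho_2=1$. By induction, $\rho_t\in(0,1]$ and
$$\rho_{t+1}=1-q_t\rho_t,\qquad q_t=\frac{(1-\gamma_t)\gamma_{t-1}}{\gamma_t}\in\Big[1-\gamma_t,\ 1-\frac{\log t}{t-1}\Big].$$
For large $t$ we have $q_{t+1}\le1-\gamma_t/2$. If $\rho_t\ge c$ with $c\le1/3$, then
$$\rho_{t+2}\ge\frac{\gamma_t}2+\Big(1-\frac{\gamma_t}2\Big)(1-\gamma_t)c\ge c .$$
Thus $|x_t|\ge c\gamma_t$ for all $t$, for some $c>0$.

The event $\{\|\bar\xi_t\|^2<c\gamma_t\text{ for all }t\}$ has positive probability. To see this, condition on a long initial run of zeros and apply the law of the iterated logarithm. On this event, O-FW never leaves the first axis.

By symmetry, $\hat\theta_t$ is the projection of $-b-\bar\xi_t$ onto the disk. Its second coordinate has absolute value $\|\bar\xi_t\|/\sqrt{4+\|\bar\xi_t\|^2}\ge\|\bar\xi_t\|/3$. By the central limit theorem, the limit law of $\sqrt t\|\bar\xi_t\|$ has no atom at zero. Hence $\sqrt t\|\theta_t-\hat\theta_t\|$ does not tend to zero in probability. $\square$
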